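# SHORT PROOFS OF THE COMPLEXITY OF LORA UNDER GENERALIZED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) minimizes a loss $F(BA)$ over two factors whose norms may grow without bound. Anonymous (2027) showed that, under generalized smoothness, LoRA-GD needs $\Theta(\epsilon^{-4})$ iterations in the worst case to reach an $\epsilon$-stationary point, even with history-dependent stepsizes. We give a short, self-contained proof of this result with the same constants. The upper bound follows from one continuity argument along the polygonal path through the iterates. The lower bound follows from one interpolation formula and a comparison of rectangles with the area under a curve. We also reprove the companion $\Theta(\epsilon^{-8})$ result for LoRA-SGD. Its upper bound needs only a single potential and no truncation of the noise.

## 1 Introduction

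LoRA (Hu et al., 2022) fine-tunes a model by optimizing $J(B,A):=F(BA)$, where $F$ is the loss as a function of the weight update. The curvature of $J$ grows with the factors. Under generalized smoothness it also grows with the gradient of $F$.

Anonymous (2027), henceforth *the source paper*, determined the resulting complexity of LoRA-GD and LoRA-SGD. Its upper bounds check in advance that every step is short enough for a local descent lemma in weight space. Its deterministic lower bound approximates a piecewise linear profile to a prescribed accuracy, and then bounds the area by a cube-root telescoping argument. This raises a question: *how much of that machinery do the theorems need?*

We take the tight bound for LoRA-GD (Theorems 4.1 and 4.4 there) as the main result. We also cover the two stochastic theorems, so all four theorems of its main text are proved at full strength.

- **LoRA-GD, upper bound.** We consider the first point on the path where the Hessian of $J$ is too large for the stepsize, and show that no such point exists. The weight increment $B_{t+1}A_{t+1}-B_tA_t$ is never estimated.
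- **LoRA-GD, lower bound.** One fixed cutoff function gives the whole hard instance, which is $C^\infty$. The decrease of the objective along the trajectory is at most $4+3/2$.
- **LoRA-SGD.** One potential controls both the loss and the factors. For the lower bound we keep the design of the source paper and shorten the construction.

## 2 Related Work

**LoRA convergence theory.** Mu & Klabjan (2025) treated the two factors as one variable and proved a rate without assuming that they are bounded. Wang et al. (2026) reached $O(\epsilon^{-4})$ for $L$-smooth losses. They bounded the factors by applying Cauchy–Schwarz to the accumulated descent, and we reuse that step. The theorems below are due to Anonymous (2027), whose proofs are the only earlier ones we know. We also take from that paper the hard trajectory for LoRA-GD and the pairing of a growth coordinate with a chain for LoRA-SGD. Appendix F compares the arguments.

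**Optimization under generalized smoothness.** The condition originates with Zhang et al. (2020), and we use the form given by Li et al. (2023). The bound on $\nabla F$ over a sublevel set is their Lemma 3.5 and Corollary 3.6, and we include its proof. Their SGD analysis, like that of the source paper, separately excludes large noise samples. We avoid this with two standard devices from differential equations: a first-exit argument in continuous time and a coercive Lyapunov function.

**Lower bounds for nonconvex stationarity.** Prescribing a slow trajectory and then interpolating it is the method of Cartis et al. (2010). Chewi et al. (2022) built a univariate resisting oracle that treats short and long gaps between queries differently. Coordinate chains for nonconvex problems come from Carmon et al. (2020). Randomly hiding the next coordinate comes from Arjevani et al. (2023).

## 3 Problem Setup

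We write $\|\cdot\|$ for the Frobenius norm of a matrix or a pair of matrices, and $\|\cdot\|_{\rm op}$ for the induced operator norm.

**LoRA objective and stationarity.** Let $V=(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$ and $J(V)=F(BA)$. Then
$$\nabla J(V)=\big(\nabla F(BA)A^\top,\;B^\top\nabla F(BA)\big).\tag{1}$$
The point $V$ is *$\epsilon$-stationary* if $\|\nabla J(V)\|\le\epsilon$. For iterates $V_t$, put $X_t=B_tA_t$, $p_t=\nabla J(V_t)$ and $R_0=\|V_0\|^2$.

**Assumption 3.1 (Lower boundedness).** The infimum $F_\star$ of $F$ is finite. We set $\Delta=J(V_0)-F_\star$.

**Assumption 3.2 (Sub-quadratic generalized smoothness).** $F$ is $C^2$ and $\|\nabla^2F(X)\|_{\rm op}\le\ell(\|\nabla F(X)\|)$ everywhere. Here $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, with $\ell(u)=o(u^2)$ as $u\to\infty$.

For $U\ge0$, the growth condition makes the following quantities finite:
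$$\overline G(U)=\sup\{u\ge0:u^2\le2\ell(2u)U\},\qquad \overline L(U)=\ell(2\overline G(U)).$$

**Assumption 3.3 (Stochastic oracle).** Conditionally on the history $\mathcal F_t$, the sample $g(X_t;\xi_t)$ has mean $\nabla F(X_t)$ and mean squared error at most $\sigma^2$.

## 4 LoRA-GD under Generalized Smoothness

LoRA-GD is the iteration $V_{t+1}=V_t-\eta_tp_t$.

### 4.1 Upper Bound

Let $S_t=\sum_{k<t}\eta_k$ and $K=\max\{1/32,\ \overline G(\Delta),\ 2\overline L(\Delta)(R_0+2\Delta)\}$.

**Theorem 4.1 (Source Theorem 4.1 and Corollary 4.3).** *Let Assumptions 3.1 and 3.2 hold, and let $T\ge1$. If the stepsizes are positive and $K\eta_t(2+S_{t+1})<1$ for all $t<T$, then*
$$\min_{t<T}\|p_t\|^2\le 2\Delta/S_T.$$
*In particular, for $\gamma>0$:*

1. *If $\eta_t=\gamma/\sqrt{t+1}$ and $\gamma+2\gamma^2\le1/(16K)$, the minimum is at most $\Delta/\big(\gamma(\sqrt{T+1}-1)\big)$.*
2. *If $\eta_t=\gamma/\sqrt T$ and $\gamma+\gamma^2\le1/(16K)$, the minimum is at most $2\Delta/(\gamma\sqrt T)$.*

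*Both schedules find an $\epsilon$-stationary iterate within $O(\epsilon^{-4})$ steps.*

**Proof sketch.** Join the iterates by segments. While $\eta_t\|\nabla^2J\|_{\rm op}<1$ along this path, the usual descent inequality holds. That inequality bounds the loss and the factors, and hence keeps $\eta_t\|\nabla^2J\|_{\rm op}$ strictly below $1$. See Appendix B.

### 4.2 Lower Bound

A *causal rule* chooses $\eta_t\in[0,\infty)$ as a deterministic function of $\epsilon$, the earlier stepsizes, and the observations $(V_k,X_k,F(X_k),\nabla F(X_k),p_k)$ for $k\le t$.

**Theorem 4.2 (Source Theorem 4.4).** *Let $r=1$, let $m,n\ge1$, and start from $B_0=0$, $A_0=u^\top$ with $\|u\|=1$. Given a causal rule and $0<\epsilon\le1/2$, there is $F\in C^\infty(\mathbb R^{m\times n})$ with $F(0)-F_\star=25/2$ and $\|\nabla^2F\|_{\rm op}\le1$ everywhere, for which*
$$\|p_t\|=2\epsilon\qquad\text{whenever }0\le t<\lfloor1/(16\epsilon^4)\rfloor .$$

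**Proof sketch.** The loss depends on one coordinate $x$, along which the iterates only move right. We define it just behind them, with slope $-2\epsilon/\|V_t\|$ at the $t$-th iterate, and make it flat in the middle of long steps. Steps with $\|V_t\|\le1/(2\epsilon)$ lower the loss by at most $4$ in total. Every other step lowers it by $O(\epsilon^4)$. See Appendix C.

## 5 LoRA-SGD under Generalized Smoothness

LoRA-SGD uses the same update, with $g(X_t;\xi_t)$ in place of $\nabla F(X_t)$ in both components of (1).

### 5.1 Stochastic Upper Bound

**Theorem 5.1 (Source Theorem 5.1).** *Under Assumptions 3.1–3.3 there are $c,C>0$, determined by $\Delta,R_0,\sigma,\ell$, with the following property. For $q\in(0,1)$ and $T\ge1$, run LoRA-SGD with the constant stepsize $\eta=c\min\{\sqrt{q/T},\,q^{1/4}T^{-3/4}\}$. Then, with probability at least $1-q$,*
$$\frac1T\sum_{t<T}\|p_t\|^2\le C\big((qT)^{-1/4}+(qT)^{-1/2}\big).$$
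*The iteration complexity is therefore $O(q^{-1}\epsilon^{-8})$.*

The bound $\min_{t<T}\|p_t\|^2\le\|p_0\|^2$ always holds. Taking $q=T^{-1/5}$ thus gives $\mathbb E\min_{t<T}\|p_t\|^2=O(T^{-1/5})$, which is Corollary 5.2 of the source paper.

**Proof sketch.** Follow the polygonal path until $J+\lambda\|V\|^2$ first reaches a fixed level. This may happen in the middle of a step. Taylor's formula is then used only inside the sublevel set, however large the noise sample is. See Appendix D.

### 5.2 Stochastic Lower Bound

**Theorem 5.2 (Source Theorem 5.3).** *There are universal $c,\epsilon_0>0$ such that each $\epsilon\in(0,\epsilon_0]$ admits an instance with $r=n=1$ and $m=O(\epsilon^{-4})$ as follows. The loss is $C^\infty$, with $\|\nabla^2F\|_{\rm op}\le1$ and $F(0)-F_\star=8$. The oracle satisfies Assumption 3.3 with $\sigma=1$. From $B_0=0$, $A_0=1$, every policy with $\eta_t\in[0,1]$ satisfies*
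$$\mathbb P\big(\|p_t\|>\epsilon\text{ for all }t\le T\big)\ge3/4\qquad\text{whenever }T\le c\epsilon^{-8}.$$
*The policy may use the history, the current sample and its own randomness.*

**Proof sketch.** One coordinate keeps $\nabla_BJ$ large until $A$ has order $1/\epsilon$. From then on, a chain with slopes of order $\epsilon^2$ does so. The chain has order $\epsilon^{-4}$ links, and revealing each one takes order $\epsilon^{-4}$ samples. See Appendix E.

## 6 Conclusion

Both upper bounds follow from a Hessian estimate on sublevel sets, applied along the path through the iterates. Both lower bounds can be built with one smooth cutoff. The shorter arguments lose nothing in the four statements.

## A Technical Tools

In Appendices A, B and D we subtract a constant so that $F_\star=0$.

**Lemma A.1 (Derivatives on a sublevel set).** *Under Assumptions 3.1 and 3.2, $J(V)\le U$ implies*
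$$\|\nabla J(V)\|\le\overline G(U)\|V\|,\qquad \|\nabla^2J(V)\|_{\rm op}\le\overline G(U)+\overline L(U)\|V\|^2 .$$

*Proof.* Let $X=BA$, $G=\|\nabla F(X)\|$ and $L=\ell(2G)$. If $G>0$, move from $X$ along the ray with direction $-\nabla F(X)$. Until the gradient norm reaches $2G$, the Hessian norm is at most $L$. So the gradient norm cannot reach $2G$ before distance $G/L$. Taylor's formula at that distance gives $0\le F(X)-G^2/(2L)$.

Thus $G^2\le2\ell(2G)U$, which also holds if $G=0$. It follows that $G\le\overline G(U)$ and $\|\nabla^2F(X)\|_{\rm op}\le\overline L(U)$.

The first claim now follows from (1). For the second, take $H=(H_B,H_A)$ and put $Y=H_BA+BH_A$. Then
$$\nabla^2J(V)[H,H]=\nabla^2F(X)[Y,Y]+2\langle\nabla F(X),H_BH_A\rangle,$$
where $\|Y\|\le\|V\|\|H\|$ and $2\|H_BH_A\|\le\|H\|^2$. ∎

**A cutoff function.** Convolve the uniform density on $[\frac1{14},\frac{13}{14}]$ with a smooth even probability density supported in $[-\frac1{14},\frac1{14}]$. Let $\psi(s)$ be the integral of the result over $[s,\infty)$. Then $\psi$ is $C^\infty$, equals $1$ on $(-\infty,0]$, vanishes on $[1,\infty)$, and satisfies
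$$\psi(s)+\psi(1-s)=1,\qquad -\tfrac76\le\psi'\le0,\qquad \psi'=-\tfrac76\ \text{ on }[\tfrac17,\tfrac67].\tag{2}$$
In particular, $\int_0^1\psi=1/2$.

## B Proof of the LoRA-GD Upper Bound

*Proof of Theorem 4.1.* Set $V(s)=V_t-(s-S_t)p_t$ for $s\in[S_t,S_{t+1}]$. We claim that
$$\eta_t\|\nabla^2J(V(s))\|_{\rm op}<1\qquad\text{for all }t<T,\ s\in[S_t,S_{t+1}].\tag{3}$$
If not, take the least $t$ and then the least $s$ at which (3) fails. The latter exists because $\nabla^2J$ is continuous.

Before time $s$, moving from $V_k$ for a time $\tau\le\eta_k$ changes $J$ by at most
$$-\tau\|p_k\|^2+\frac{\tau^2}{2\eta_k}\|p_k\|^2\le-\frac\tau2\|p_k\|^2,$$
by Taylor's formula. Summing over the segments gives
$$J(V(s))+\frac12\int_0^s\|V'\|^2\le\Delta.\tag{4}$$
Hence $J(V(s))\le\Delta$. Since $J\ge0$, Cauchy–Schwarz also gives $\|V(s)-V_0\|^2\le2\Delta s$. Lemma A.1 now yields
$$\|\nabla^2J(V(s))\|_{\rm op}\le\overline G(\Delta)+\overline L(\Delta)(2R_0+4\Delta s)\le K(2+S_{t+1})<1/\eta_t,$$
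a contradiction.

So (3) holds, and therefore (4) holds at $s=S_T$. This gives $\sum_{t<T}\eta_t\|p_t\|^2\le2\Delta$, which proves the general bound.

For schedule 1, we have $2\gamma(\sqrt{t+1}-1)\le S_t\le2\gamma\sqrt t$, so $K\eta_t(2+S_{t+1})\le K(2\gamma+2\gamma^2)\le1/8$. For schedule 2, we have $S_T=\gamma\sqrt T$, so $K\eta_t(2+S_{t+1})\le K(2\gamma+\gamma^2)\le1/8$. Substituting for $S_T$ gives the stated rates. ∎

## C Proof of the LoRA-GD Lower Bound

*Proof of Theorem 4.2.* Put $\delta=2\epsilon\le1$ and $N=\lfloor\delta^{-4}\rfloor$, and fix a unit vector $v\in\mathbb R^m$. We take
$$F(X)=\frac{25}2-\int_0^{v^\top Xu}h(x)\,dx .$$
This loss has the required gap and Hessian bound if $h$ is smooth, $h\ge0$, $|h'|\le1$ and $\int_0^\infty h=25/2$.

By (1), the iterates have the form $B_t=b_tv$, $A_t=a_tu^\top$, with $(a_0,b_0)=(1,0)$. Writing $x_t=a_tb_t$ and $\rho_t=(a_t^2+b_t^2)^{1/2}$, we have
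$$(a_{t+1},b_{t+1})=(a_t,b_t)+\alpha_t(b_t,a_t),\qquad \alpha_t=\eta_th(x_t),\qquad \|p_t\|=h(x_t)\rho_t .$$
So we also need $h(x_t)=g_t:=\delta/\rho_t$ for $t<N$. As long as the $\alpha_t$ are nonnegative, $a_t,b_t,x_t,\rho_t$ are nondecreasing. In particular $\rho_t\ge1$ and $g_t\le\delta$.

**Construction.** Set $h=\delta$ on $(-\infty,0]$. Suppose that $t\le N-2$ and that $h$ is defined on $(-\infty,x_t]$ with $h(x_t)=g_t$. This fixes every observation through time $t$, function values included, however $h$ is continued. It therefore fixes $\eta_t$ and the next iterate.

We have $d_t:=x_{t+1}-x_t=\alpha_t\rho_t^2+\alpha_t^2x_t\ge\alpha_t$. The triangle inequality gives $\rho_{t+1}\le(1+\alpha_t)\rho_t$. Hence
$$0\le g_t-g_{t+1}\le\alpha_tg_{t+1}\le\delta d_t\le\tfrac67d_t.\tag{5}$$
The last step holds because $N\ge2$ here, so $\delta\le2^{-1/4}<6/7$.

Let $w_t=\min\{d_t,\frac32g_t\}$. If $d_t=0$, the iterate has not moved and there is nothing to define. Otherwise set
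$$h(x)=g_t\,\psi\Big(\frac{x-x_t}{w_t}\Big)+g_{t+1}\,\psi\Big(\frac{x_{t+1}-x}{w_t}\Big),\qquad x_t\le x\le x_{t+1}.\tag{6}$$
The endpoint values are $g_t$ and $g_{t+1}$, and all derivatives vanish at the endpoints. So the pieces join smoothly.

**Slope.** If $w_t=\frac32g_t$, the two terms of (6) have derivatives of opposite signs, each of size at most $7/9$. If $w_t=d_t$, then (2) turns (6) into $g_{t+1}+(g_t-g_{t+1})\psi((x-x_t)/d_t)$, and (5) applies. In both cases $|h'|\le1$.

**Area.** The integral of (6) is $(g_t+g_{t+1})w_t/2\le g_tw_t$. This bound is the area of the rectangle $[x_t,x_t+w_t]\times[0,g_t]$, and these rectangles do not overlap. On the base of the $t$-th rectangle,
$$x\le\rho_t^2/2+3/2\le2\rho_t^2.$$
So the rectangles with $\rho_t\le1/\delta$ lie under the curve $\delta\sqrt{2/x}$ over $[0,2/\delta^2]$. Every other rectangle has $g_t<\delta^2$, and hence area at most $\frac32\delta^4$. Therefore
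$$I:=\int_0^{x_{N-1}}h\ \le\ \int_0^{2/\delta^2}\delta\sqrt{2/x}\,dx+\tfrac32N\delta^4\ \le\ 4+\tfrac32 .$$

**Completion.** For $x\ge x_{N-1}$, set
$$h(x)=g_{N-1}\,\psi\Big(\frac{x-x_{N-1}}w\Big),\qquad w=\frac{25-2I}{g_{N-1}}\ge14 .$$
This piece joins smoothly, has $|h'|\le1$, and has integral $25/2-I$. All the requirements on $h$ are met. ∎

## D Proof of the LoRA-SGD Upper Bound

*Proof of Theorem 5.1.* Write $V_{t+1}=V_t-\eta(p_t+\zeta_t)$. By (1) and Assumption 3.3,
$$\mathbb E[\zeta_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\le\sigma^2\|V_t\|^2.$$

**The potential.** Let $U=2(\Delta+R_0+2)$, $G=\overline G(U)$ and $L=\overline L(U)$. Define
$$\lambda=\frac1{4(1+\eta T)},\qquad P(V)=J(V)+\lambda\|V\|^2,\qquad R=\frac U\lambda,\qquad M=(G+L+1)R .$$
On $\Omega=\{P\le U\}$ we have $J\le U$ and $\|V\|^2\le R$. Lemma A.1 then gives
$$\|\nabla P\|\le(G+1)\sqrt R,\qquad\|\nabla^2P\|_{\rm op}\le M\qquad\text{on }\Omega.\tag{7}$$
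Choose $c=[32U(G+L+1)(1+\sigma)]^{-1}$. Since $\eta+\eta^2T\le2c\sqrt{q/T}$, we get
$$M\eta\le\tfrac14,\qquad T(\sigma M\eta)^2\le q/16.\tag{8}$$

**The noise.** Define
$$\mu_t=-\eta\langle\nabla P(V_t),\zeta_t\rangle\mathbf 1_{\{V_t\in\Omega\}},\qquad \nu_t=M\eta^2\|\zeta_t\|^2\mathbf 1_{\{V_t\in\Omega\}},\qquad Y_k=\sum_{t<k}(\mu_t+\nu_t).$$
The $\mu_t$ are martingale differences. By (7), both $\mathbb E\mu_t^2$ and $\mathbb E\nu_t$ are at most $(\sigma M\eta)^2$. The Kolmogorov–Doob maximal inequality and Markov's inequality give
$$\mathbb P\Big(\max_{k\le T}\Big|\sum_{t<k}\mu_t\Big|>1\Big)\le\sum_{t<T}\mathbb E\mu_t^2\le\frac q{16},\qquad \mathbb P\Big(\sum_{t<T}\nu_t>1\Big)\le\frac q{16}.$$
So with probability at least $1-q$, we have $Y_k\le2$ for all $k\le T$. Fix such an outcome.

**The path.** For $\theta\in[0,1]$ let $V_{t+\theta}=(1-\theta)V_t+\theta V_{t+1}$. If $V_t\in\Omega$, then
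$$\langle\nabla P(V_t),p_t\rangle=\|p_t\|^2+2\lambda\langle V_t,p_t\rangle\ge\tfrac12\|p_t\|^2-2\lambda^2\|V_t\|^2\ge\tfrac12\|p_t\|^2-2\lambda U .$$
Suppose the segment from $V_t$ to $V_{t+\theta}$ lies in $\Omega$. The Taylor remainder of $P$ along it is then at most $\theta M\eta^2(\|p_t\|^2+\|\zeta_t\|^2)$. With $M\eta\le1/4$, this gives
$$P(V_{t+\theta})-P(V_t)\le\theta\Big(-\frac\eta4\|p_t\|^2+2\lambda U\eta+\mu_t+\nu_t\Big).$$
Note that $P(V_0)\le U/2-2$ and $2\lambda U\eta T<U/2$. So if $k<T$ and the path lies in $\Omega$ up to time $k+\theta$, summation gives
$$P(V_{k+\theta})+\frac\eta4\Big(\sum_{t<k}\|p_t\|^2+\theta\|p_k\|^2\Big)<U-2+(1-\theta)Y_k+\theta Y_{k+1}\le U.\tag{9}$$
The path starts with $P<U$, and (9) rules out a first time at which $P=U$. Hence the path stays in $\Omega$, and (9) holds with $k=T-1$, $\theta=1$. Therefore
$$\frac1T\sum_{t<T}\|p_t\|^2\le\frac{4U}{\eta T}=\frac{4U}c\max\{(qT)^{-1/2},(qT)^{-1/4}\}.$$
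Take $C=4U/c$. ∎

## E Proof of the LoRA-SGD Lower Bound

*Proof of Theorem 5.2.*

**The chain.** Let $\phi=1-\psi$. For $z\in\mathbb R^N$, with $z_0:=1$, define
$$Z(z)=\sum_{i=1}^N\big[1-\phi(z_{i-1})\phi(z_i+\tfrac14)\big].$$
Then $0\le Z\le N$ and $Z(1,\dots,1)=0$. The Hessian is tridiagonal with uniformly bounded entries. So there is a universal $\beta\ge4$ that bounds $\|\nabla^2Z\|_{\rm op}$ and every $|\partial_iZ|$. Moreover,
$$-\partial_iZ=\phi(z_{i-1})\phi'(z_i+\tfrac14)+\mathbf 1_{\{i<N\}}\phi'(z_i)\phi(z_{i+1}+\tfrac14)\ge0 .$$
This formula has two consequences.

- **(a)** If $z_{i-1}=z_i=0$, then $\partial_iZ=0$.
- **(b)** If $z\ge0$ and $z_N=0$, then $|\partial_iZ|\ge1/2$ at the first $i$ with $z_i<1/2$. Indeed, (2) gives $\phi(z_{i-1})\ge1/2$ and $\phi'(z_i+\frac14)=7/6$.

**The loss.** Set $\epsilon_0=1/(30\beta)$, $\delta=3\beta\epsilon\le1/10$ and $N=\lfloor\delta^{-4}\rfloor$. For $(x,y)\in\mathbb R\times\mathbb R^N$ let
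$$F(x,y)=De^{-\delta\omega(x)}+\frac{\delta^4}\beta Z(y/\delta^2),\qquad\omega(x)=\big(1+(1+x)^2\big)^{1/4},$$
where $D$ is chosen so that $F(0)=8$. The second term lies in $[0,1]$, so $7\le D\le8e^{\delta\omega(0)}<10$. Both terms have infimum zero, so $F_\star=0$.

From $\omega'=(1+x)/(2\omega^3)$ and $\omega''=1/(2\omega^3)-3(\omega')^2/\omega$, we get $|\omega'|\le1/2$ and $|\omega''|\le3/4$. Thus $|\partial_x^2F|\le D\delta\le1$. The Hessian is block diagonal, so $\|\nabla^2F\|_{\rm op}\le1$. Also,
$$h(x):=-\partial_xF=D\delta\,\omega'(x)e^{-\delta\omega(x)}\in[0,1]\qquad\text{for }x\ge0 .$$

**The oracle.** Let $k(y)$ be the index of the last nonzero coordinate of $y$, with $k(0)=0$. Draw a fresh $\xi\sim\mathrm{Bernoulli}(\delta^4)$. Return $\nabla F$, with its $y_{k(y)+1}$-coordinate multiplied by $\xi/\delta^4$ if $k(y)<N$. This oracle is unbiased. Its variance is at most $1$ because $|\partial_{y_i}F|\le\delta^2$.

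**The iterates.** Write $A=a$ and let $b$ be the first coordinate of $B$, so that $x=ab$. A step with sample $g$ is
$$B^+=B-\eta ag,\qquad a^+=a-\eta\langle B,g\rangle.$$
The conditions $B\ge0$ and $a\ge\max\{1,b\}$ hold initially, and each step preserves them. Indeed, they imply $g\le0$ coordinatewise, so $B^+\ge B$, $a^+\ge a$, and
$$a^+-b^+\ge(1-\eta h(x))(a-b)\ge0 .$$

We claim that no iterate with $y_N=0$ is $\epsilon$-stationary. By (1), $\|\nabla J\|\ge a\|\nabla F\|$.

- If $a\ge1/\delta$, then (b) gives $a\|\nabla F\|\ge\delta/(2\beta)>\epsilon$.
- If $a<1/\delta$, then $1+x\le2a^2$ gives $\omega\le2a<2/\delta$. Also, $\omega^4\le2(1+x)^2$ gives $\omega'\ge1/(3\omega)\ge1/(6a)$. Hence $a\,h(x)\ge7\delta e^{-2}/6>\delta/8>\epsilon$.

Finally, $a>0$, so $X=aB$ and $B$ have the same support. By (a) and the definition of the oracle, step $t$ increases $k(y)$ by at most $\xi_t$, whatever the stepsize. Thus $y_N=0$ through time $T$ unless $\sum_{t<T}\xi_t\ge N$. By Markov's inequality, that event has probability at most $T\delta^4/N\le2T\delta^8$. This is at most $1/4$ when $T\le c\epsilon^{-8}$ with $c=(3\beta)^{-8}/8$. ∎

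## F Comparison with the Existing Proofs

Table 1 lists what each argument uses. Numbers in the middle column refer to the source paper.

**Table 1: Ingredients of the proofs.**

| Result | Anonymous (2027) | This paper |
|---|---|---|
| GD upper bound | Six auxiliary results (A.1–A.3, B.1–B.3), an expansion of the weight increment, and two stepsize invariants | One lemma and one continuity argument |
| GD lower bound | An interpolation lemma with an error tolerance (C.2), cube-root telescoping of truncated increments, and a separate extension function | Formula (6) and one area comparison, with the same cutoff for the tail |
| SGD upper bound | Local descent in weight space, a two-threshold stopping time, noise truncation, and four exceptional events | One potential and two exceptional events |
| SGD lower bound | Four lemmas (F.1–F.4), three blocks of variables, and a four-piece growth profile | Two blocks and a closed-form growth term that also sets the gap |

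**Scope.** The gain is smallest for the stochastic lower bound, where the chain mechanism, the oracle and the invariant $a\ge b$ are inherited. The appendices of the source paper also record two variants of its lower bounds. Proposition C.1 allows a general initialization scale, and Theorem F.5 has explicit constants and a larger stepsize cap. We have proved the main-text theorems and do not treat these variants.
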